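# Block bootstrap without regenerations for null recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap methods known to be valid for general null recurrent Markov chains resample the excursions from a known atom. We show that the excursions are not needed. Under a second moment condition, the ordinary circular block bootstrap with block length $b_n\to\infty$ is valid for ratios of additive functionals of a Harris recurrent chain if and only if $a(b_n)/a(n)\to0$, where $a$ is the truncated Green function. Neither an atom nor regular variation is assumed. The convergence is uniform in the block length, which may therefore depend on the data. One explicit data-driven length works for all Harris recurrent chains, whereas no deterministic length does.

---

The bootstrap was introduced by Efron [13] for independent observations. Its standard extension to time series resamples blocks of a fixed length, as in the moving block bootstrap [20] and its circular version [24]. For stationary mixing sequences these methods are valid under weak conditions [26], and some non-stationary mixing sequences can also be treated [27]. For integrated series, blocks of increments are resampled instead [23], which requires knowing the form of the model.

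For Markov chains, a second family of methods cuts the path at the visits to an atom and resamples the resulting i.i.d. pieces [2, 11, 4]. When there is no atom, regenerations are imitated with the help of a known minorization condition and an estimated transition density [4]. This theory concerns positive recurrent chains, as do the recent contributions [10, 7].

The null recurrent case was opened by Fernández [14], who proved that two regenerative bootstraps are valid for $\beta$-null recurrent chains with a known atom. These are chains whose return times have a regularly varying tail of index $-\beta\in(-1,0)$. He points out that no other bootstrap is available outside parametric models. He also leaves open the non-atomic case, where imitating regenerations meets serious difficulties (see also [5]). We know of no later published result that removes either restriction.

This paper asks whether the regenerations are needed at all. What happens if a null recurrent path is given to the ordinary block bootstrap, as if it were stationary? Failure seems likely. The informative observations occupy a set of times of density zero, and resampling spreads them evenly over the bootstrap series, which looks nothing like the chain.

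Nevertheless the method works, and we determine exactly when. Let $a(n)$ be the mean number of visits to a small set up to time $n$. The necessary and sufficient condition on a diverging block length is $a(b_n)=o(a(n))$. For $\beta$-null recurrent chains, atomic or not, this is the usual condition $b_n=o(n)$. For the planar random walk it is $\log b_n=o(\log n)$, and the customary choice $b_n=n^{1/3}$ gives asymptotic coverage at most $2/3$ at every nominal level. The condition also has an observable form: no single block should contain a sizeable share of the informative observations. This gives a procedure that requires no knowledge of the chain, not even whether it is positive or null recurrent.

The main difficulty is to control the bootstrap variance for all admissible block lengths at once. This variance is a Bartlett, or overlapping batch means, estimator. The usual consistency results for Markov chains, such as [15], assume ergodicity, more than two moments and a deterministic bandwidth. Here the return times have an arbitrary law and may depend arbitrarily on the summands.

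Section 1 recalls the facts we need about Harris chains. Section 2 treats the block bootstrap and Section 3 the choice of the block length. Examples are given in Section 4 and concluding remarks in Section 5. The proofs are in Section 6.

## 1. A short introduction to Harris recurrent chains

### 1.1. Notation and assumptions

Let $X_0,X_1,\dots$ be a Harris recurrent chain on a countably generated space, with kernel $P$, arbitrary initial law and $\sigma$-finite invariant measure $\pi$. Thus every set of positive $\pi$-measure is almost surely visited infinitely often, from every starting point. Periodic chains are allowed.

A set $C$ with $\pi(C)>0$ is *small* if
$$P^m(x,\cdot)\ge\delta\nu(\cdot),\qquad x\in C,$$
for some $m\ge1$, $\delta>0$ and probability measure $\nu$. Small sets always exist [22]. After increasing $m$ and restricting $\nu$, we may assume $\nu(C)=1$. Put $\tau_C=\min\{t\ge1:X_t\in C\}$ and $S_n(\varphi)=\sum_{t=1}^n\varphi(X_t)$.

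Let $f$ and $g$ be measurable functions with $g\ge0$ and $\pi(g)>0$. We assume throughout that, for some small set $C$,
$$\sup_{x\in C}\mathbb E_x\big[S_{\tau_C}(|f|+g)^2\big]<\infty.\tag{M}$$
The parameter of interest and its estimator are
$$\theta=\frac{\pi(f)}{\pi(g)},\qquad \hat\theta_n=\frac{S_n(f)}{S_n(g)}.$$
Statistics are defined arbitrarily on $\{S_n(g)=0\}$, whose probability tends to zero. The *truncated Green function* is
$$a(n)=1+\sum_{t=1}^n\mathbb P(X_t\in C).$$
It is non-decreasing and tends to infinity. None of the procedures below uses $C$, $m$, $\delta$, $\nu$ or $a$.

**Remark 1.1.** If $C$ is an atom and $g=\mathbf 1_C$, then $\theta$ is the parameter studied in [14]. Condition (M) is then the moment condition under which [14] proves the central limit theorem for the estimator based on the whole path. The bootstrap theorems of [14] use only complete excursions, and put the second moment condition on $f$ rather than $|f|$. For $f\ge0$ there is no difference.

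### 1.2. Renewal properties and cycle decomposition

We use the classical splitting construction [1, Section VII.3], [22], but only in the proofs. A *trial* is made at the first visit to $C$. Given the path, a trial made at time $t$ succeeds with probability $\delta\,\frac{d\nu}{dP^m(X_t,\cdot)}(X_{t+m})$. The next trial is made at the first visit to $C$ at or after time $t+m$. If a trial at time $t$ succeeds, then $t+m$ is a *regeneration time*.

Let $R_1<R_2<\cdots$ be the regeneration times. The *cycles* are $\mathcal B_j=(X_{R_j},\dots,X_{R_{j+1}-1})$, with lengths $\ell_j\ge m$. We write $\varphi(\mathcal B_j)$ for the sum of $\varphi$ over a cycle. At time $R_j$ the process restarts from $\nu$, independently of $R_1,\dots,R_j$ and of the path up to time $R_j-m$. Hence:

**(R)** The sequence $(\mathcal B_j)_{j\ge1}$ is stationary, and for $j\ge0$ the family $(\mathcal B_i)_{i\ge j+1}$ is independent of $(R_1,\dots,R_{j+1},\mathcal B_1,\dots,\mathcal B_{j-1})$.

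In particular the cycles are 1-dependent and their lengths are i.i.d. The occupation measure of a cycle is invariant, and we normalize $\pi$ so that $\pi(\varphi)=\mathbb E\varphi(\mathcal B_1)$. Set
$$T(n)=\#\{j:R_j\le n\},\qquad \psi(\lambda)=1-\mathbb Ee^{-\lambda\ell_1}.$$
We write $u_n\asymp v_n$ if $u_n/v_n$ is bounded away from zero and infinity.

**Lemma 1.1.**

1. $(|f|+g+\mathbf 1_C)(\mathcal B_1)$ has a finite second moment.
2. $a(n)\asymp1/\psi(1/n)$. Consequently $b/n\le c\,a(b)/a(n)$ for $1\le b\le n$, with a constant $c$.
3. $T(n)/a(n)=O_{\mathbb P}(1)$ and $a(n)/T(n)=O_{\mathbb P}(1)$.

### 1.3. Properties of ratio estimators

Let $h=f-\theta g$. The variables $\xi_j=h(\mathcal B_j)$ are centred and square integrable. Put
$$s^2=\mathbb E\xi_1^2+2\mathbb E\xi_1\xi_2,\qquad \sigma^2=s^2/\pi(g).$$
We assume throughout that $\sigma^2>0$. In the setting of Remark 1.1, $\sigma^2$ is the variance of the sum of $f$ over an excursion from the atom.

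**Theorem 1.1.** $\sqrt{S_n(g)}\,(\hat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Under regular variation, limit theorems of this kind are well known [9, 18, 16, 3, 14]. They reflect the independence of a Brownian motion and a subordinator that together form a Lévy process (see [19]). We need the statement without regular variation. We include a proof because its main step is used again for Theorem 2.2.

## 2. The circular block bootstrap algorithm

Given $X_1,\dots,X_n$ and a block length $b\in\{1,\dots,n\}$, the algorithm of [24] has three steps.

1. Form the windows $I_i=\{i,\dots,i+b-1\}$, $1\le i\le n$, with indices taken modulo $n$. For a set of times $I$, write $\varphi(I)=\sum_{t\in I}\varphi(X_t)$.
2. Draw $p=\lfloor n/b\rfloor$ windows $I_1^*,\dots,I_p^*$ independently and uniformly.
3. Compute $\theta^*=\sum_jf(I_j^*)\big/\sum_jg(I_j^*)$. If the denominator vanishes, set $\theta^*=\hat\theta_n$.

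Let $\mathbb P_b^*$ denote probability given the data. The bootstrap error is
$$\Delta_n(b)=\sup_x\Big|\mathbb P_b^*\big(\sqrt{S_n(g)}(\theta^*-\hat\theta_n)\le x\big)-\mathbb P\big(\sqrt{S_n(g)}(\hat\theta_n-\theta)\le x\big)\Big|.$$
With $\hat h=f-\hat\theta_ng$, the associated variance estimator is
$$\hat\sigma_n^2(b)=\frac1{b\,S_n(g)}\sum_{i=1}^n\hat h(I_i)^2.$$

**Theorem 2.1 (Validity, uniformly in the block length).** Let $A_n\le B_n\le n$ be integers with $A_n\to\infty$ and $a(B_n)/a(n)\to0$. Then
$$\max_{A_n\le b\le B_n}\Delta_n(b)\xrightarrow{p}0,\qquad \max_{A_n\le b\le B_n}|\hat\sigma_n^2(b)-\sigma^2|\xrightarrow{p}0.$$
The first conclusion also holds for Künsch's scheme, which draws only from $I_1,\dots,I_{n-b+1}$.

The condition on $B_n$ cannot be weakened, for any chain or any pair $f,g$ satisfying our assumptions.

**Theorem 2.2 (Exact range of validity).** Let $b_n\le n$ be deterministic, with $b_n\to\infty$. For the circular scheme,
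$$\Delta_n(b_n)\xrightarrow{p}0\quad\Longleftrightarrow\quad a(b_n)/a(n)\to0.$$

The next statement follows immediately.

**Corollary 2.1.** If $a(n)\asymp u(n)$, where $u$ is regularly varying with positive index, then $\Delta_n(b_n)\xrightarrow{p}0$ if and only if $b_n/n\to0$.

This covers positive recurrent chains and the $\beta$-null recurrent chains of [18], with or without an atom.

The proof of Theorem 2.1 first replaces windows of fixed length by pieces of geometric length, as in the stationary bootstrap [25]. Cuts of all intensities can be coupled so that each cycle receives one uniform label, which tells at which intensity it is first cut. Revealing the labels in decreasing order yields a martingale, however the labels depend on the cycle sums. This gives a maximal inequality with no logarithmic loss (Lemma 6.3). A Tauberian argument then leads back to windows of fixed length.

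**Remark 2.1.** The law of $\theta^*-\hat\theta_n$ has the random scale $S_n(g)^{-1/2}$, a situation discussed in general in [8]. The same factor multiplies both roots in $\Delta_n$. It therefore cancels from confidence intervals, and the user never has to normalize.

## 3. The block-length selection algorithm

The function $a$ is unknown, and no deterministic sequence $b_n\to\infty$ suits all chains (Section 4.3). We therefore consider the largest share of the denominator that falls in one window,
$$\rho_n(b)=\max_{0\le i\le n-b}\frac{S_{i+b}(g)-S_i(g)}{S_n(g)}.$$
This statistic is non-decreasing in $b$. The full procedure is as follows.

1. Let $\hat b_n$ be the largest $b\le n$ with $\rho_n(b)\le S_n(g)^{-1/2}$, or $1$ if there is none.
2. Run the algorithm of Section 2 with $b=\hat b_n$.
3. Report the *percentile interval*, whose endpoints are the $\alpha/2$ and $1-\alpha/2$ quantiles of $\theta^*$.

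**Theorem 3.1 (Validity with data-driven block lengths).** Let $\hat b_n\in\{1,\dots,n\}$ be any measurable function of the data.

1. $\rho_n(\hat b_n)\xrightarrow{p}0$ if and only if $a(\hat b_n)/a(n)\xrightarrow{p}0$.
2. If $\hat b_n\xrightarrow{p}\infty$ and $\rho_n(\hat b_n)\xrightarrow{p}0$, then $\Delta_n(\hat b_n)\xrightarrow{p}0$ and $\hat\sigma_n^2(\hat b_n)\xrightarrow{p}\sigma^2$. The coverage probability of the percentile interval tends to $1-\alpha$.
3. The length chosen in step 1 satisfies the hypotheses of part 2.

One procedure is thus valid for every Harris recurrent chain, provided that (M) holds and $\sigma^2>0$.

## 4. Examples

### 4.1. Random walks on the line

The example of [14] is the simple random walk on $\mathbb Z$, with $g=\mathbf 1_{\{0\}}$ and $f(k)=k^{-2}\mathbf 1\{k\ne0\}$. The number of visits to $k\neq0$ during an excursion has $L^2$ norm at most $2\sqrt{|k|}$, so (M) holds. Since $a(n)\asymp\sqrt n$, every block length with $b_n\to\infty$ and $b_n=o(n)$ is valid.

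The same range applies to the Gaussian random walk on $\mathbb R$, which has no accessible atom. If $f$ and $g$ are bounded with bounded supports, (M) holds with $C$ a compact interval containing the supports.

### 4.2. The planar random walk

Consider the simple random walk on $\mathbb Z^2$ started at $0$, with $g=\mathbf 1_{\{0\}}$ and $f$ finitely supported. Here $a(n)\sim c\log n$ and $\mathbb P(\tau_{\{0\}}>n)\sim1/a(n)$ [12]. By Theorem 2.2, a diverging block length is valid exactly when $\log b_n/\log n\to0$. Polynomial lengths fail badly.

**Proposition 4.1.** If $b_n=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, then for every $\alpha\in(0,1)$ the coverage probability of the percentile interval has upper limit at most $1-\gamma$.

### 4.3. No deterministic block length is universal

Let $b_n\to\infty$ with $b_n\le n$. Put $x_1=1$ and choose integers $x_{k+1}$ with $b_{x_{k+1}}\ge2^kx_k$. Let $\mathbb P(\ell=x_k)=2^{-k}$ for $k\ge1$. Consider the chain on $\{0,1,\dots\}$ that starts at $0$, jumps from $0$ to a copy of $\ell-1$, and otherwise moves down by one. With $g=\mathbf 1_{\{0\}}$ and $f=\mathbf 1_{\{1\}}$, condition (M) holds and $\sigma^2=1/4$.

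The renewal estimate (1) below, applied to the returns to $0$, gives
$$a(t)\asymp1/\mathbb E\min(\ell/t,1)\asymp2^k\qquad\text{for }2^kx_k\le t\le x_{k+1}.$$
Hence $a(b_n)\asymp a(n)$ along $n=x_{k+1}$, and the bootstrap fails by Theorem 2.2.

## 5. Conclusions and perspectives

Bootstrap inference on the invariant measure of a Harris recurrent chain requires neither observed nor imitated regenerations. The ordinary block bootstrap suffices, as long as the blocks are short on the scale of the Green function, and this can be arranged from the data.

Our results are of first order, and the rule of Section 3 is not claimed to be optimal. Necessity has been proved only for deterministic block lengths. Rates of convergence, and the block length that optimizes them, remain to be studied.

## 6. Proofs

### 6.1. Proof of Lemma 1.1

The function $F=|f|+g+\mathbf 1_C$ also satisfies the bound in (M), say with supremum $c$. Start the chain from $\nu$, and let $0=t_0<t_1<\cdots$ be the trial times. The time $t_{k+1}$ is at most the $m$-th return to $C$ after $t_k$. The event that the first $k$ trials fail is decided by time $t_k$ and has probability $(1-\delta)^k$. Since $\nu(C)=1$, the first regeneration time $R$ is a trial time. The strong Markov property and Minkowski's inequality give
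$$\|S_R(F)\|_2\le\sum_{k\ge0}m\sqrt c\,(1-\delta)^{k/2}<\infty.$$
Also $F(X_0)$ has the law of $F(X_R)\le S_R(F)$. This proves part 1.

Let $\mathcal U(x)=\sum_{j\ge1}\mathbb P(R_j-R_1\le x)$. We have $\sum_j\mathbb Ee^{-(R_j-R_1)/n}=1/\psi(1/n)$, and any interval of length $n$ contains on average at most $\mathcal U(n)$ renewals. Therefore
$$e^{-1}\mathcal U(n)\le1/\psi(1/n)\le2\,\mathcal U(n).\tag{1}$$
There are at most $m$ visits to $C$ per trial, and $\mathcal B_j$ is independent of $R_j$. Hence $a(n)\le1+m/\delta+\pi(C)\mathcal U(n)$. Conversely, if $\mathbb P(R_1\le n_0)\ge1/2$, then
$$a(n)\ge\mathbb ET(n)\ge\tfrac12\,\mathcal U(n-n_0)\ge\tfrac12(\mathcal U(n)-n_0).$$
So $a(n)\asymp1/\psi(1/n)$. Concavity gives $\psi(1/n)\ge(b/n)\psi(1/b)$, which completes part 2.

Part 3 follows from $\mathbb ET(n)\le a(n)$ and from
$$\mathbb P(T(n)<k)\le\mathbb P(R_1>n/2)+\frac{\mathbb E[1-e^{-(R_k-R_1)/n}]}{1-e^{-1/2}}\le o(1)+3k\psi(1/n).\qquad\square$$

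### 6.2. Proof of Theorem 1.1

From now on write
$$N=\lceil a(n)\rceil,\qquad T=T(n),\qquad S=S_n(g),\qquad W_k=\xi_1+\dots+\xi_k.$$
The letter $L$ denotes a fixed positive integer. The invariance principle for stationary 1-dependent sequences [6] says that
$$\big(W_{\lfloor Nt\rfloor}/\sqrt N\big)_{t\ge0}\ \text{ converges weakly to a Brownian motion of variance }s^2.\tag{2}$$
The ergodic theorem and Lemma 1.1 give
$$\max_{k\le LN}\Big|\sum_{j\le k}g(\mathcal B_j)-k\pi(g)\Big|=o_{\mathbb P}(N),\qquad \mathbb E\max_{j\le LN}F(\mathcal B_j)^2=o(N).\tag{3}$$
The path before $R_1$ contributes $O_{\mathbb P}(1)$ to all sums, so
$$S=\pi(g)T+o_{\mathbb P}(N),\qquad\max_{t\le n}|S_t(h)-W_{T(t)}|=o_{\mathbb P}(\sqrt N).\tag{4}$$

The next lemma separates the sums $W_k$ from the clock $R_k$.

**Lemma 6.1.** For each $\eta>0$ there are a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable increasing sequence $(\tilde R_k)$, a random sequence $(\tilde W_k)$ and a number $\tilde s\ge0$ with $|\tilde s-s|\le\eta$, such that:

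1. $R_k-\tilde R_k=o(k)$ almost surely, and $\tilde T=\#\{k:\tilde R_k\le n\}$ satisfies $\tilde T-T=o_{\mathbb P}(N)$.
2. $\limsup_kk^{-1}\mathbb E\max_{j\le k}(W_j-\tilde W_j)^2\le\eta^2$.
3. Almost surely, given $\mathcal G$, the process $\tilde W_{\lfloor kt\rfloor}/\sqrt k$ converges weakly to a Brownian motion of variance $\tilde s^2$.

*Proof.* For $r\ge2$, let *group* $i$ consist of the cycles $(i-1)r+1,\dots,ir$. Let $\Lambda_i$ be its total length and $\Xi_i$ the sum of $\xi_j$ over its first $r-1$ cycles. By (R), the vectors formed by $\Xi_i$ and the $r$ cycle lengths of group $i$ are i.i.d. The variables $\xi_{ir}$ are also i.i.d. Moreover $\mathbb E\Xi_1^2/r\to s^2$ as $r\to\infty$.

Call group $i$ *short* if $\Lambda_i\le D$ and *long* otherwise, where $D$ is large. Let $\mathcal G$ record which groups are long, together with their cycle lengths. With $c=\mathbb E[\Lambda_1;\Lambda_1\le D]/r>0$, put
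$$\tilde R_k=ck+\sum_{j<k}\ell_j\mathbf 1\{\text{cycle $j$ is in a long group}\},$$
$$\tilde\Xi_i=\big(\Xi_i-\mathbb E[\Xi_1\mid\Lambda_1\le D]\big)\mathbf 1\{\Lambda_i\le D\},\qquad\tilde W_k=\sum_{i\le k/r}\tilde\Xi_i.$$

The strong law gives $R_k-\tilde R_k=o(k)$. Thus $R_k-\tilde R_k=o_{\mathbb P}(N)$ at $k=T$ and $k=T+1$. Since $R_T\le n<R_{T+1}$ and $\tilde R$ increases by at least $c$ per step, part 1 follows.

Given $\mathcal G$, the $\tilde\Xi_i$ of the short groups are centred and i.i.d., and these groups have asymptotic frequency $\mathbb P(\Lambda_1\le D)$. Donsker's theorem gives part 3, with $\tilde s^2=\mathbb E\tilde\Xi_1^2/r$.

Finally, $W_j-\tilde W_j$ is the sum of two centred random walks and at most $r-1$ further terms $\xi_i$. By Doob's inequality and (3),
$$\Big\|\max_{j\le k}|W_j-\tilde W_j|\Big\|_2\le2\sqrt{k/r}\,\big(\|\Xi_1-\tilde\Xi_1\|_2+\|\xi_1\|_2\big)+o(\sqrt k).$$
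As $D\to\infty$, $\tilde\Xi_1\to\Xi_1$ in $L^2$. It remains to choose $r$ large and then $D$ large. $\square$

By part 3, $\tilde W_{\tilde T}/\sqrt{\tilde T}\xrightarrow{d}\mathcal N(0,\tilde s^2)$. By part 1, (2) and Lemma 1.1,
$$W_T/\sqrt T-W_{\tilde T}/\sqrt{\tilde T}\xrightarrow{p}0.$$
By parts 1 and 2, for every $\varepsilon>0$,
$$\limsup_n\mathbb P\big(|W_{\tilde T}-\tilde W_{\tilde T}|>\varepsilon\sqrt{\tilde T}\big)\le\limsup_n\mathbb P\big(T/N\notin[1/L,L]\big)+4L^2\eta^2/\varepsilon^2.$$
Letting $\eta\to0$ and then $L\to\infty$ shows that $W_T/\sqrt T\xrightarrow{d}\mathcal N(0,s^2)$. The theorem follows from (4), because $\sqrt S(\hat\theta_n-\theta)=S_n(h)/\sqrt S$. $\square$

### 6.3. The contents of a window

**Lemma 6.2.** Let $1\le b=b_n\le n$ be deterministic. The following statements hold, also along subsequences.

1. If $a(b)/a(n)\to0$, then $g(I)=o_{\mathbb P}(N)$ and $h(I)=o_{\mathbb P}(\sqrt N)$, uniformly over integer intervals $I\subset[1,R_{LN}]$ with at most $b$ points. The same holds for $I\subset[1,n]$.
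2. If $a(b)/a(n)$ is bounded away from zero, then the least number $K_n(L)$ of closed intervals of length $b$ that cover $R_1,\dots,R_{LN}$ is $O_{\mathbb P}(1)$. Moreover $1/\rho_n(b)=O_{\mathbb P}(1)$.

*Proof.* Let $d=\lceil\varepsilon N\rceil$. If an interval as in part 1 contains $2d+1$ regeneration times, then $R_{(i+1)d+1}-R_{id+1}\le b$ for some $0\le i\le L/\varepsilon$. This event has probability at most
$$(L/\varepsilon+1)\,e\,(1-\psi(1/b))^d,$$
which tends to zero because $N\psi(1/b)\to\infty$. So each interval meets $o_{\mathbb P}(N)$ cycles, uniformly. Part 1 follows from (2), (3) and $T=O_{\mathbb P}(N)$.

For part 2, covering greedily from the left gives
$$K_n(L)\le1+\sum_{j<LN}\min(\ell_j/b,1).$$
The mean of the right side is at most $1+2LN\psi(1/b)=O(1)$. If $T\le LN$, one of the covering intervals contains at least $T/K_n(L)$ of the times $R_1,\dots,R_T$. Some window of $b$ points in $[1,n]$ then contains at least $T/K_n(L)-1$ consecutive complete cycles. By (3) and (4), $\rho_n(b)\ge1/K_n(L)-o_{\mathbb P}(1)$ on $\{T\le LN\}$. Since $L$ is arbitrary, the claim follows. $\square$

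### 6.4. A maximal inequality and a uniform variance estimate

This subsection concerns i.i.d. sequences, and its notation is local.

**Lemma 6.3.** Let $(\xi_j,U_j)$ be i.i.d. pairs, with $U_1$ uniform on $(0,1)$, $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2=v^2<\infty$. The two coordinates may be dependent. Put $\mu(u)=\mathbb E[\xi_1\mid U_1\le u]$ and
$$Q(q)=\sum_{1\le i<j\le k}\xi_i\xi_j\,\mathbf 1\{U_i,U_{i+1},\dots,U_j>q\}.$$
For $1/k\le q_0<1$,
$$\mathbb E\sup_{q_0\le q\le1}\big|Q(q)-kq\,\mu(q)^2\big|\le41\,v^2\sqrt{k/q_0}.$$

*Proof.* Define the sums to the left and to the right of an index $r$ by
$$Z_r^-(u)=\sum_{i=1}^{r-1}\xi_i\mathbf 1\{U_i,\dots,U_{r-1}>u\},\qquad Z_r^+(u)=\sum_{j=r+1}^k\xi_j\mathbf 1\{U_{r+1},\dots,U_j>u\}.$$
The processes $Z_r^-$ and $Z_r^+$ and the pair $(\xi_r,U_r)$ are independent. Each $|Z_r^\pm(u)|$ is bounded by the maximal modulus of a centred random walk, up to a stopping time of mean $1/u$. Doob's inequality with Wald's identity, a direct summation, and the Cauchy–Schwarz inequality give, respectively,
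$$\mathbb EZ_r^\pm(u)^2\le\frac{4v^2}u,\qquad\mathbb EZ_r^+(u)=-\mu(u)\big(1-(1-u)^{k-r}\big),\qquad|\mu(u)|\le\frac v{\sqrt u}.\tag{5}$$

Classify the pairs $i<j$ by the position $r$ of the smallest label in $[i,j]$. This gives
$$Q(q)=\sum_{r=1}^k\mathbf 1\{U_r>q\}D_r(U_r,\xi_r),\qquad D_r(u,z)=Z_r^-(u)Z_r^+(u)+z\big(Z_r^-(u)+Z_r^+(u)\big).$$

Let $u$ decrease from $1$, and reveal the pair $(\xi_r,U_r)$ when $u$ reaches $U_r$. A label not yet revealed is uniform on $(0,u)$. It therefore appears at rate $du/u$, with a mark distributed as $\xi_1$ given $U_1=u$. The integrand $D_r(u,z)$ involves only pairs with labels strictly above $u$, so it is predictable.

Put $e(u)=\mathbb E[\xi_1\mid U_1=u]$ and
$$J(q)=\int_q^1\sum_{r=1}^k\mathbf 1\{U_r\le u\}D_r(u,e(u))\,\frac{du}u.$$
Then $Q-J$ is an integral against a compensated marked point process [17, Section II.1]. It is a martingale as $q$ decreases, and it vanishes at $q=1$. The compensator is continuous and the labels are distinct, so the isometry formula and (5) give
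$$\mathbb E(Q-J)(q_0)^2=\sum_r\mathbb E\big[D_r(U_r,\xi_r)^2;U_r>q_0\big]\le3k\int_{q_0}^1\Big(\frac{16v^4}{u^2}+\frac{8v^2}u\,\mathbb E[\xi_1^2\mid U_1=u]\Big)du\le\frac{72kv^4}{q_0}.$$
By Doob's inequality,
$$\mathbb E\sup_{q\ge q_0}|Q(q)-J(q)|\le17v^2\sqrt{k/q_0}.\tag{6}$$

It remains to evaluate $J$. Fix $u\ge q_0$, write $\chi_r=\mathbf 1\{U_r\le u\}$, and omit the argument $u$. We have
$$\sum_r\chi_rZ_r^-=\sum_{j\le k}\xi_j\mathbf 1\{U_j>u\}-Z_{k+1}^-.$$
The sum on the right has mean $-ku\mu$ and variance at most $kv^2$. The same argument applies to $Z^+$. Since $1/u\le k$,
$$\mathbb E\Big|\sum_r\chi_rZ_r^\pm+ku\mu\Big|\le3v\sqrt k.\tag{7}$$

Next, by (5),
$$\sum_r\chi_rZ_r^-Z_r^+=\sum_r\chi_rZ_r^-(Z_r^+-\mathbb EZ_r^+)-\mu\sum_r\chi_rZ_r^-+\mu\sum_r\chi_rZ_r^-(1-u)^{k-r}.$$
The terms of the first sum on the right are orthogonal. Indeed, if $r<r'$ and $\chi_{r'}=1$, then $Z_r^+$ involves only indices below $r'$. The centred factor $Z_{r'}^+-\mathbb EZ_{r'}^+$ is therefore independent of the rest of the product of the two terms. Each term has second moment at most $16v^4/u$.

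The second sum is handled by (7). The third term has $L^1$ norm at most $2v|\mu|/\sqrt u\le2v^2\sqrt{k/u}$. Altogether,
$$\mathbb E\Big|\sum_r\chi_rZ_r^-Z_r^+-ku\mu^2\Big|\le(4+3+2)\,v^2\sqrt{k/u}.\tag{8}$$

By (7), (8) and $\int_0^1e(u)^2du\le v^2$,
$$\mathbb E\sup_{q\ge q_0}\Big|J(q)-k\int_q^1(\mu^2-2e\mu)\,du\Big|\le\int_{q_0}^1\Big(9v^2\sqrt{k/u}+6v\sqrt k\,|e(u)|\Big)\frac{du}u\le24v^2\sqrt{k/q_0}.$$
Finally $(u\mu)'=e$ almost everywhere, so $(u\mu^2)'=2e\mu-\mu^2$. As $\mu(1)=0$, we get $\int_q^1(\mu^2-2e\mu)\,du=q\mu(q)^2$. Together with (6), this proves the lemma. $\square$

For a finitely supported real sequence $x=(x_t)_{t\in\mathbb Z}$, define
$$V_b(x)=\frac1b\sum_{i\in\mathbb Z}(x_{i+1}+\dots+x_{i+b})^2,\qquad\Pi_\lambda(x)=\sum_{t,t'}e^{-\lambda|t-t'|}x_tx_{t'}.$$
The map $\sqrt{V_b}$ is a shift-invariant seminorm, bounded by the $\ell^1$ norm. The next lemma is a Tauberian statement in the spirit of the converse Fatou theorem of Loomis [21].

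**Lemma 6.4.** For $v\ge0$ and $\varepsilon>0$ there is $K\ge1$ such that, for all integers $b\ge K$ and all $x$,
$$\sup_{1/(Kb)\le\lambda\le K/b}|\Pi_\lambda(x)-v^2|\le1/K\quad\Longrightarrow\quad|V_b(x)-v^2|\le\varepsilon.$$

*Proof.* In this proof $\pi$ is the number. If the claim fails, take a counterexample $(b,x)$ for each integer $K$, and let $K\to\infty$.

Let $I(\omega)=|\sum_tx_te^{it\omega}|^2/(2\pi)$ on $[-\pi,\pi]$. Then $\Pi_\lambda(x)$ and $V_b(x)$ are the integrals of $I$ against the Poisson and Fejér kernels. With $z=2b|\sin(\omega/2)|$ and $c=2b\sinh(\lambda/2)$, these kernels are
$$\frac{\sinh\lambda}{\cosh\lambda-\cos\omega}=b\cosh(\lambda/2)\frac{2c}{c^2+z^2},\qquad\frac{\sin^2(b\omega/2)}{b\sin^2(\omega/2)}=b\,\phi_b(z).$$
Here $(1+z^2)\phi_b(z)\le5$, and $\phi_b(z)\to4\sin^2(z/2)/z^2$ locally uniformly.

Let $\mathfrak m_K$ be the image of $bI(\omega)\,d\omega/(1+z^2)$ under $\omega\mapsto z$, viewed as a measure on the compact space $[0,\infty]$. The hypothesis gives
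$$\int\frac{2c(1+z^2)}{c^2+z^2}\,\mathfrak m_K(dz)\to v^2\qquad\text{for every }c>0.$$
Taking $c=1$ shows that the total masses are bounded. For any weak limit point $\mathfrak m$, all these integrals equal $v^2$. In particular $2c\,\mathfrak m(\{\infty\})\le v^2$ for every $c$, so $\mathfrak m(\{\infty\})=0$. Uniqueness of the Stieltjes transform now gives $\mathfrak m(dz)=v^2dz/(\pi(1+z^2))$. Hence
$$V_b(x)=\int(1+z^2)\phi_b(z)\,\mathfrak m_K(dz)\to\frac{v^2}\pi\int_0^\infty\frac{4\sin^2(z/2)}{z^2}\,dz=v^2,$$
a contradiction. $\square$

**Lemma 6.5.** Let $y_1,y_2,\dots$ be i.i.d. non-empty finite words of real numbers. Let $\ell_j$ be the length of $y_j$, $\xi_j$ the sum of its entries and $\zeta_j$ the sum of their absolute values. Assume $\mathbb E\xi_1=0$ and $\mathbb E\zeta_1^2<\infty$. Put $v^2=\mathbb E\xi_1^2$ and $\psi(\lambda)=1-\mathbb Ee^{-\lambda\ell_1}$. Let $x^{(k)}$ be the concatenation of $y_1,\dots,y_k$, extended by zeros.

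If $k$ and $A\le B$ vary so that $A\to\infty$ and $k\psi(1/B)\to\infty$, then
$$\max_{A\le b\le B}\big|V_b(x^{(k)})/k-v^2\big|\xrightarrow{p}0.$$

*Proof.* Fix $K\ge1$, and put $\lambda_0=1/(KB)$ and $\lambda_1=K/A$. By Lemma 6.4 it suffices to show that
$$\mathbb E\sup_{\lambda_0\le\lambda\le\lambda_1}\big|\Pi_\lambda(x^{(k)})/k-v^2\big|\to0.\tag{9}$$
Let $q_i=\psi(\lambda_i)$. Then $q_1\to0$, and $kq_0\to\infty$ by concavity.

Attach an independent standard exponential variable $E_t$ to each position $t$. At level $\lambda$, cut the sequence between $t$ and $t+1$ if $E_t\le\lambda$. Let $Y(\lambda)$ be the sum, over the resulting pieces of $x^{(k)}$, of their squared sums. Positions $t$ and $t'$ lie in the same piece with probability $e^{-\lambda|t-t'|}$. Hence
$$\Pi_\lambda(x^{(k)})=\mathbb E[Y(\lambda)\mid y_1,y_2,\dots],$$
and it is enough to prove (9) with $Y(\lambda)$ in place of $\Pi_\lambda(x^{(k)})$.

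The minimum of $E_t$ over the positions of word $j$ has the continuous distribution function $\psi$. Let $U_j$ be its image under $\psi$. The pairs $(y_j,U_j)$ are i.i.d., $U_j$ is uniform, and word $j$ carries a cut exactly when $U_j\le q=\psi(\lambda)$.

Call a maximal string of consecutive uncut words among $y_1,\dots,y_k$ a *run*. The sum of the squared run sums is
$$Y_0(q)=\sum_{j\le k}\xi_j^2\mathbf 1\{U_j>q\}+2Q(q).$$
Since $q\mu(q)^2\le\mathbb E[\xi_1^2;U_1\le q]$, Lemma 6.3 yields
$$\mathbb E\sup_{q_0\le q\le q_1}\Big|\frac{Y_0(q)}k-v^2\Big|\le\mathbb E\Big|\frac1k\sum_{j\le k}\xi_j^2-v^2\Big|+3\,\mathbb E[\xi_1^2;U_1\le q_1]+\frac{82v^2}{\sqrt{kq_0}}\to0.$$

Each run lies in a single piece. Each piece consists of at most one run and parts of at most two cut words. The triangle inequality in $\ell^2$ therefore gives, for $\lambda\le\lambda_1$,
$$\Big(\sqrt{Y(\lambda)}-\sqrt{Y_0(\psi(\lambda))}\Big)^2\le2\sum_{j\le k}\zeta_j^2\mathbf 1\{U_j\le q_1\}.$$
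The right side does not depend on $\lambda$ and has mean $o(k)$. The Cauchy–Schwarz inequality now gives (9). $\square$

### 6.5. Proof of Theorem 2.1

We return to the chain. All estimates in this proof are uniform over $A_n\le b\le B_n$. Write $V_b[t]$ for $V_b$ applied to $(h(X_1),\dots,h(X_t))$, extended by zeros.

*Step 1: a deterministic number of cycles.* We claim that if $k/N$ tends to a positive finite limit, then
$$V_b[R_{k+1}-1]=s^2k+o_{\mathbb P}(N).\tag{10}$$
Fix $r\ge2$ and use the groups from the proof of Lemma 6.1. Let $y_i$ list the values $h(X_t)$ over group $i$, with those in its last cycle replaced by zeros. Let $y_i'$ list these values over the cycles $ir,\dots,ir+r-1$, with those outside cycle $ir$ replaced by zeros.

By (R), each of $(y_i)$ and $(y_i')$ is an i.i.d. sequence of words, with sums $\Xi_i$ and $\xi_{ir}$ respectively. For both sequences, the function $\psi$ of Lemma 6.5 is $1-(1-\psi)^r\ge\psi$. Since $N\psi(1/B_n)\to\infty$, that lemma applies to both, with $\lfloor k/r\rfloor$ words.

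Placed at their original positions, the two concatenations add up to the sequence $h(X_t)$ over the first $r\lfloor k/r\rfloor$ cycles. The rest of the sequence in (10) has $\ell^1$ norm $O_{\mathbb P}(1)$. As $\sqrt{V_b}$ is a seminorm,
$$\Big|\sqrt{V_b[R_{k+1}-1]/k}-\sqrt{\mathbb E\Xi_1^2/r}\Big|\le\sqrt{\mathbb E\xi_1^2/r}+o_{\mathbb P}(1).$$
Letting $r\to\infty$ proves (10).

*Step 2: the path up to time $n$.* Let $t\le t'\le R_{LN}$. Windows ending by time $t$ contribute equally to $V_b[t]$ and $V_b[t']$, and fewer than $b$ other windows contribute to $V_b[t]$. By Lemma 6.2,
$$V_b[t]\le V_b[t']+o_{\mathbb P}(N),$$
uniformly in $t$ and $t'$. Put $k_i=\lfloor i\varepsilon N\rfloor$. If $k_i<T\le k_{i+1}$, then $R_{k_i+1}-1\le n\le R_{k_{i+1}+1}-1$. Apply (10) to finitely many $k_i$, use $T=O_{\mathbb P}(N)$, and let $\varepsilon\to0$. This gives
$$V_b[n]=s^2T+o_{\mathbb P}(N).$$

*Step 3: wrapping and centring.* Put $V_b^\circ(\varphi)=b^{-1}\sum_{i=1}^n\varphi(I_i)^2$. The quantities $V_b^\circ(h)$ and $V_b[n]$ differ through $O(b)$ windows, each made of at most two intervals of at most $b$ points. Lemma 6.2 thus gives $V_b^\circ(h)=V_b[n]+o_{\mathbb P}(N)$. Since $\sum_ig(I_i)=bS$, it also gives
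$$V_b^\circ(g)\le S\max_ig(I_i)=o_{\mathbb P}(N^2).\tag{11}$$
Now $\hat h=h-(\hat\theta_n-\theta)g$, where $\hat\theta_n-\theta=O_{\mathbb P}(N^{-1/2})$. Using (4) and the fact that $\sqrt{V_b^\circ}$ is a seminorm, we obtain
$$V_b^\circ(\hat h)=\sigma^2S+o_{\mathbb P}(N),\qquad\max_i|\hat h(I_i)|=o_{\mathbb P}(\sqrt N).\tag{12}$$
As $N/S=O_{\mathbb P}(1)$, this proves the assertion about $\hat\sigma_n^2(b)=V_b^\circ(\hat h)/S$.

*Step 4: the bootstrap law.* Let $H^*=\sum_j\hat h(I_j^*)$, $G^*=\sum_jg(I_j^*)$ and $\kappa=pb/n$. Then $\theta^*-\hat\theta_n=H^*/G^*$ when $G^*>0$, and
$$\mathbb E^*H^*=0,\quad\operatorname{Var}^*H^*=\kappa V_b^\circ(\hat h),\quad\mathbb E^*G^*=\kappa S,\quad\operatorname{Var}^*G^*\le\kappa V_b^\circ(g).\tag{13}$$
Lemma 1.1 gives $B_n/n\to0$, so $\kappa\to1$. By (11), $\mathbb E^*(G^*/S-1)^2=o_{\mathbb P}(1)$.

By the Berry–Esseen theorem, the Kolmogorov distance between the standardized $H^*$ and $\mathcal N(0,1)$ is at most a constant times $\max_i|\hat h(I_i)|/\sqrt{\operatorname{Var}^*H^*}$. This is $o_{\mathbb P}(1)$ by (12). So the bootstrap law of $\sqrt S\,H^*/G^*$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,\sigma^2)$. Theorem 1.1 completes the proof for the circular scheme.

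Künsch's scheme omits the $b-1$ wrapped windows. Apart from factors $1+o(1)$, this changes the mean of $H^*$ by $O(\max_i|\hat h(I_i)|)$ and its variance by $O(\max_i\hat h(I_i)^2)$. It changes the mean of $G^*$ by $O(\max_ig(I_i))$, and the bound on the variance of $G^*$ persists. The same argument therefore applies. $\square$

### 6.6. Proof of Theorem 2.2

Sufficiency is contained in Theorem 2.1. For necessity, pass to a subsequence along which $a(b)/a(n)$ is bounded away from zero, where $b=b_n$. Then $N=O(b)$, because $a(b)\le b+1$. We show that, with probability bounded away from zero, the bootstrap law has too much mass near the origin.

Let $M=\max_{t\le n}|S_t(h)|$. Let $K\ge1$ be the least positive number of intervals of length $b$ that cover $R_1,\dots,R_T$. There are three kinds of windows $I_i$.

- Fewer than $b$ windows are wrapped. Each has $|h(I_i)|\le3M$.
- At most $2Kb$ of the others contain a regeneration time. Each has $|h(I_i)|\le2M$.
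- Every remaining window lies before $R_1$ or within one cycle of length at least $b$.

Each time belongs to $b$ windows. The windows of the last kind therefore contribute to $V_b^\circ(h)$ at most
$$O_{\mathbb P}(1)+\sum_{j\le T}|h|(\mathcal B_j)^2\,\mathbf 1\{\ell_j\ge b\}=o_{\mathbb P}(N).$$
Hence $V_b^\circ(h)\le17KM^2+o_{\mathbb P}(N)$. Also $V_b^\circ(g)\le S^2$ and $|\hat\theta_n-\theta|\,S\le M$, so
$$V_b^\circ(\hat h)\le36KM^2+o_{\mathbb P}(N).\tag{14}$$

By Lemmas 1.1 and 6.2, we can fix integers $L$ and $L'$ such that, for large $n$,
$$\mathbb P\big(N/L\le T\le LN,\ K_n(3L)\le L'\big)\ge3/4.$$
Given $\varepsilon>0$, let $w>0$ be the probability that a Brownian motion of variance $(s+1)^2$ stays in $(-\varepsilon,\varepsilon)$ during $[0,3L]$. Apply Lemma 6.1 with $\eta\le1$ so small that $3L\eta^2/\varepsilon^2\le w/4$.

Let $\mathcal E_n\in\mathcal G$ be the event that $N/(2L)\le\tilde T\le2LN$ and that $\tilde R_1,\dots,\tilde R_{3LN}$ can be covered by $3L'$ intervals of length $b$. We have $\tilde T-T=o_{\mathbb P}(N)$ and, almost surely,
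$$\max_{k\le3LN}|R_k-\tilde R_k|=o(N)=o(b).$$
Hence $\liminf\mathbb P(\mathcal E_n)\ge3/4$. For the same reasons, outside an event of vanishing probability, $\mathcal E_n$ implies $N/(3L)\le T\le3LN$ and $K\le9L'$.

Since $\mathcal E_n\in\mathcal G$, parts 3 and 2 of Lemma 6.1 give
$$\liminf_n\mathbb P\Big(\mathcal E_n,\ \max_{k\le3LN}|W_k|\le2\varepsilon\sqrt N\Big)\ge\frac{3w}4-\frac w4=\frac w2.$$
Together with (4) and (14), this shows that
$$\liminf_n\mathbb P\big(S>0,\ V_b^\circ(\hat h)\le c_1\varepsilon^2S\big)\ge w/2,\tag{15}$$
where $c_1$ depends on $L$, $L'$ and $\pi(g)$, but not on $\varepsilon$.

The relations (13) hold for every $b$, with $1/2\le\kappa\le1$. Since $V_b^\circ(g)\le S^2$, the Paley–Zygmund inequality gives
$$\mathbb P_b^*(G^*\ge S/4)\ge\frac14\cdot\frac{\kappa^2}{\kappa^2+\kappa}\ge\frac1{12}.$$
On the event in (15), Chebyshev's inequality gives $\mathbb P_b^*(|H^*|>\sqrt{\varepsilon S})\le c_1\varepsilon$. On that event, therefore,
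$$\mathbb P_b^*\big(\sqrt S\,|\theta^*-\hat\theta_n|\le4\sqrt\varepsilon\big)\ge1/12-c_1\varepsilon.$$
By Theorem 1.1, the corresponding true probability has a limit that tends to zero with $\varepsilon$. For a small fixed $\varepsilon$ we conclude that $\liminf\mathbb P(\Delta_n(b_n)\ge1/30)>0$ along the subsequence. $\square$

### 6.7. Proof of Theorem 3.1

Suppose that $a(\hat b_n)/a(n)\xrightarrow{p}0$. Choose $\varepsilon_n\to0$ with $\mathbb P(a(\hat b_n)>\varepsilon_na(n))\to0$, and let
$$B_n=\max\{b\le n:a(b)\le\varepsilon_na(n)\}.$$
Then $\mathbb P(\hat b_n\le B_n)\to1$, and $\rho_n(B_n)\xrightarrow{p}0$ by Lemma 6.2. Monotonicity gives $\rho_n(\hat b_n)\xrightarrow{p}0$.

Conversely, suppose that $\rho_n(\hat b_n)\xrightarrow{p}0$. For $0<c<1$, let $b_n=\min\{b\ge1:a(b)\ge c\,a(n)\}$. Then
$$\mathbb P\big(a(\hat b_n)\ge c\,a(n)\big)\le\mathbb P\big(\rho_n(\hat b_n)\ge\rho_n(b_n)\big)+o(1).$$
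The right side tends to zero, because $1/\rho_n(b_n)=O_{\mathbb P}(1)$ by Lemma 6.2. This proves part 1.

Under the hypotheses of part 2 there is also a deterministic $A_n\to\infty$ with $\mathbb P(A_n\le\hat b_n\le B_n)\to1$. So Theorem 2.1 applies. The bootstrap quantiles of $\sqrt S(\theta^*-\hat\theta_n)$ converge in probability to those of $\mathcal N(0,\sigma^2)$. The percentile interval contains $\theta$ exactly when $\sqrt S(\theta-\hat\theta_n)$ lies between the quantiles of orders $\alpha/2$ and $1-\alpha/2$. Theorem 1.1 gives the limit $1-\alpha$.

For part 3, fix $b$. By (3),
$$S\rho_n(b)\le b\max_{t\le n}g(X_t)=o_{\mathbb P}(\sqrt N).$$
Thus $\rho_n(b)\le S^{-1/2}$ with probability tending to one. On that event, $\hat b_n\ge b$ and $\rho_n(\hat b_n)\le S^{-1/2}$. Since $b$ is arbitrary and $S\to\infty$, both hypotheses hold. $\square$

### 6.8. Proof of Proposition 4.1

Let $d=\lfloor b_n/\log n\rfloor$ and $A=\{0\}\cup\operatorname{supp}f$. Decomposing according to the last zero up to time $d$,
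$$\mathbb P(X_t\ne0\text{ for }d<t\le2n)\ge a(d)\,\mathbb P(\tau_{\{0\}}>2n)\to\gamma.$$
The probability that this event occurs and $A$ is visited during $(d,n]$ is at most $\max_{x\in A}\mathbb P_x(\tau_{\{0\}}>n)\to0$. So with probability at least $\gamma-o(1)$, both $f(X_t)$ and $g(X_t)$ vanish for $d<t\le n$.

Work on this event. At most $2d$ circular windows meet $[1,d]$ without containing it. The probability that one of them is drawn is at most $2dp/n\le2/\log n$. If none is drawn, the bootstrap sums of $f$ and $g$ are the same integer multiple of $S_n(f)$ and $S_n(g)$, and so $\theta^*=\hat\theta_n$. For large $n$ the percentile interval is therefore the single point $\hat\theta_n$. By Theorem 1.1, $\mathbb P(\hat\theta_n=\theta)\to0$. $\square$

## References

1. Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.
2. Athreya, K. B. and Fuh, C. D. (1992). Bootstrapping Markov chains: countable case. *J. Statist. Plann. Inference* **33** 311–331.
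3. Athreya, K. B. and Roy, V. (2015). Estimation of integrals with respect to infinite measures using regenerative sequences. *J. Appl. Probab.* **52** 1133–1145.
4. Bertail, P. and Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli* **12** 689–712.
5. Bertail, P., Clémençon, S. and Fernández, C. (2024). Tail index estimation for discrete heavy-tailed distributions. arXiv:2407.05281.
6. Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.
7. Bouzebda, S. and Trevezas, S. Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.
8. Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica* **88** 2547–2574.
9. Chen, X. (2000). On the limit laws of the second order for additive functionals of Harris recurrent Markov chains. *Probab. Theory Related Fields* **116**.
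10. Choi, K. and Ciołek, G. (2025). Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.
11. Datta, S. and McCormick, W. P. (1993). Regeneration-based bootstrap for Markov chains. *Canad. J. Statist.* **21**.
12. Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp.* 353–367.
13. Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.
14. Fernández, C. A. (2024). Regenerative bootstrap for β-null recurrent Markov chains. *Electron. J. Stat.* **18** 4851–4881.
15. Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. *Ann. Statist.* **38** 1034–1070.
16. Höpfner, R. and Löcherbach, E. (2003). Limit theorems for null recurrent Markov processes. *Mem. Amer. Math. Soc.* **161**.
17. Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
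18. Karlsen, H. A. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* **29** 372–416.
19. Kasahara, Y. (1984). Limit theorems for Lévy processes and Poisson point processes and their applications to Brownian excursions. *J. Math. Kyoto Univ.* **24** 521–538.
20. Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.
21. Loomis, L. H. (1943). The converse of the Fatou theorem for positive harmonic functions. *Trans. Amer. Math. Soc.* **53** 239–250.
22. Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.
23. Paparoditis, E. and Politis, D. N. (2000). The continuous-path block-bootstrap. In *Papers in Honor of George Gregory Roussas* 305–320.
24. Politis, D. N. and Romano, J. P. (1992). A circular block-resampling procedure for stationary data. In *Exploring the Limits of Bootstrap*. Wiley.
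25. Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* **89** 1303–1313.
26. Radulović, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. *Statist. Probab. Lett.* **28** 65–72.
27. Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. *Ann. Statist.* **47** 468–496.
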